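# Changing Covariances without Changing Their Asymptotic Covariance in MANOVA Designs: A Lower Bound and a Threshold for Generic Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of linear hypotheses about a $d\times d$ covariance matrix $V$ are calibrated through the asymptotic covariance matrix $\Sigma$ of its estimator. Sattler, Bathke and Pauly remarked that $V$ can hardly be changed while $\Sigma$ is kept fixed. We determine how much can be kept fixed under finite fourth moments. If $V$ has rank at least three, then $\Sigma$ determines $V$. For $m$ independent linear functions of the $p=d(d+1)/2$ entries of $V$, we bound the change of their asymptotic covariance from below. The bound is attained for small changes of any distribution with a density. The largest $m$ for which it can vanish identically is $(1/\sqrt3+o(1))p$ as $d\to\infty$.

For almost every hypothesis matrix this is an asymptotically sharp threshold. Below it, the bound vanishes. Above it, the asymptotic covariance determines the tested vector up to sign, for almost every $V$. In contrast, the eigenvalues that govern the ANOVA-type statistic can be preserved locally for every hypothesis matrix, given densities with generic fourth moments. An example shows that the bootstrap limit of this statistic under an alternative can nevertheless differ from all of its null limits.

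## 1. MOTIVATION AND INTRODUCTION

A mean vector can be moved by shifting the data, and the distribution of its estimation error stays the same. Two habits in multivariate analysis of variance rest on this fact. One is to simulate power along alternatives that differ from the null only in the tested effect. The other is to regard a centered bootstrap distribution as an approximate null distribution even when the null hypothesis is false.

Sattler, Bathke and Pauly (2022) developed bootstrap tests for arbitrary linear hypotheses about covariance matrices, and both issues appear in their article. Its Corollaries 1 and 2 state that the bootstrap approximates a null distribution at every parameter value. (We use the numbering of the arXiv version.) Its appendix on power observes that rescaling the data changes both $V$ and the asymptotic covariance matrix $\Sigma$, and with them the limit law of the ANOVA-type statistic (ATS). The authors call it "nearly impossible" to change $V$ alone and report that a good design for such power studies is lacking. Linear transformations that impose a null hypothesis before resampling, as in Beran and Srivastava (1985), also change $\Sigma$.

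A test uses only the part of $\Sigma$ that belongs to its hypothesis. We therefore ask how many covariance parameters can be moved while this part is kept fixed. We know of no earlier answer. We show that, for small moves away from a distribution with a density, the largest possible proportion tends to $1/\sqrt3\approx0.577$ as the dimension grows.

The answer depends on when the pairwise products of $m$ generic quadratic forms are linearly independent, and when they span all quartic forms. Counting dimensions gives only necessary conditions. Boij and Conca (2018) study this question and show that the count can fail: the 36 products of eight generic quadrics in four variables span only 34 of the 35 dimensions. Scheiderer (2022) proves independence up to the count for binary forms. For quadrics in many variables, Theorem 5.1 of Bhaskara et al. (2024) gives independence for $m\le cp$ with an unspecified small constant $c$. For a companion problem about $2\times2$ minors, Johnston, Lovitz and Vijayaraghavan (2023) and Dastidar, Weicht and Wein (2025) obtain explicit constants below the counting bound. We prove that the count for products of quadrics is asymptotically exact on both sides. The main external tool is a strong convergence theorem for random matrices due to Chen, Garza-Vargas and van Handel (2024).

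Section 2 introduces the model. Section 3 contains the lower bound, Section 4 the threshold, and Section 5 the results on the ATS. The proofs are collected in the Appendix.

## 2. STATISTICAL MODEL AND HYPOTHESES

We observe independent $d$-dimensional vectors
$$X_{ik}=\mu_i+\epsilon_{ik},\qquad \epsilon_{ik}\sim P_i,\qquad i=1,\dots,a,\quad k=1,\dots,n_i,$$
with $N=\sum_i n_i$ and $n_i/N\to\kappa_i>0$. A *law* always means a centered distribution on $\mathbb R^d$ with finite fourth moments. Densities and the phrase "almost every" refer to Lebesgue measure. For $\epsilon\sim P$ put
$$V(P)=\operatorname{Cov}(\epsilon),\qquad v(P)=\operatorname{vech}V(P)\in\mathbb R^p,\qquad \Sigma(P)=\operatorname{Cov}(\operatorname{vech}(\epsilon\epsilon^\top)).$$

For a tuple $\mathbf P=(P_1,\dots,P_a)$, write $V_i=V(P_i)$ and stack the vectors $v_i=v(P_i)$ into $v$. The null hypothesis is $\mathcal H_0:Cv=\zeta$. The empirical covariances $\widehat v$ satisfy
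$$\sqrt N\,C(\widehat v-v)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma(\mathbf P)),\qquad \Gamma(\mathbf P)=C\Big(\bigoplus_{i=1}^a\kappa_i^{-1}\Sigma(P_i)\Big)C^\top .$$
The parametric and wild bootstrap counterparts have the same conditional limit, whether or not $\mathcal H_0$ holds (Sattler et al., 2022, Theorems 1, 3 and 4).

We say that $\mathbf P$ has a **null twin** if some tuple $\mathbf P^0$ satisfies $\mathcal H_0$ and $\Gamma(\mathbf P^0)=\Gamma(\mathbf P)$. This means exactly that the limit of the bootstrap vector under $\mathbf P$ is a null limit of $\sqrt N(C\widehat v-\zeta)$.

Sections 3 and 4 concern two standard designs, built from a matrix $L\in\mathbb R^{m\times p}$ of rank $m$:

- for $a=1$, the hypothesis $Lv_1=\zeta$, with $C=L$;
- for $a\ge2$, the hypothesis $Lv_1=\dots=Lv_a$, with $C=(I_a-\mathbf 1\mathbf 1^\top/a)\otimes L$ and $\zeta=0$.

The rows of $L$ define quadratic forms $q(x)=(q_1(x),\dots,q_m(x))^\top=L\operatorname{vech}(xx^\top)$. The tested vector and its asymptotic covariance in one group are
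$$\theta(P)=Lv(P)=\mathbb E\,q(\epsilon),\qquad G(P)=L\Sigma(P)L^\top=\operatorname{Cov}(q(\epsilon)).$$
Consider the space of quadratic relations
$$\mathcal R=\{R\in\mathbb R^{m\times m}:R=R^\top,\ q(x)^\top Rq(x)=0\text{ for all }x\},$$
and let $\Pi$ be the orthogonal projection onto $\mathcal R$ in the Frobenius inner product. We call $L$ **flexible** if $\mathcal R=\{0\}$, that is, if the products $q_rq_s$ with $r\le s$ are linearly independent. This depends only on the row space of $L$.

(a) **Variances and traces.** If $L$ involves only diagonal entries, it is flexible, because $x_1^2,\dots,x_d^2$ are algebraically independent.

(b) **Selected covariances.** Suppose $L$ selects the off-diagonal entries given by the edges of a graph. Two products coincide exactly when they come from the two perfect matchings of a four-cycle. Thus $L$ is flexible exactly when the graph has no four-cycle. Such a graph has at most $(1/2+o(1))d^{3/2}=o(p)$ edges (Kővári, Sós and Turán, 1954).

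(c) **Hypotheses with many rows.** The quartic forms have dimension $\binom{d+3}4\sim p^2/6$. Hence no $L$ is flexible if
$$\binom{m+1}2>\binom{d+3}4. \tag{2.1}$$
For $d=5$, this holds as soon as $m\ge12$.

## 3. THE LOWER BOUND AND ITS CONSEQUENCES

The first result gives the smallest change of $G$ that must accompany a given change of $\theta$.

**Theorem 1.** *For all laws $P,P'$, with $\theta=\theta(P)$ and $\theta'=\theta(P')$,*
$$\Pi G(P)=-\Pi(\theta\theta^\top), \tag{3.1}$$
$$\|G(P')-G(P)\|_F\ \ge\ \|\Pi(\theta'\theta'^\top-\theta\theta^\top)\|_F. \tag{3.2}$$
*If $P$ has a density, then for every symmetric $V'$ sufficiently close to $V(P)$ there is a law $P'$ with a density and $V(P')=V'$ that attains equality in (3.2).*

For flexible $L$, this yields alternatives in every direction with exactly the original $G$. They are explicit: the density is multiplied by a polynomial on a ball. By example (a), this provides a local power design for the variance and trace scenarios B) and C) of Sattler et al. (2022).

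The opposite happens for the entire matrix. Let $\Lambda^2V$ be the $\binom d2\times\binom d2$ matrix of $2\times2$ minors of $V$.

**Corollary 1.** *(a) If $V(P)$ has rank at least three and $\Sigma(P')=\Sigma(P)$, then $V(P')=V(P)$.*

*(b) Suppose $m=p$ and $\|L\operatorname{vech}A\|=\|A\|_F$ for all symmetric $A$. Then the right side of (3.2) equals*
$$\tfrac2{\sqrt3}\,\|\Lambda^2V(P')-\Lambda^2V(P)\|_F .$$

The rank condition is needed. For $d=2$ the only relation is $x_1^2\cdot x_2^2=(x_1x_2)^2$, so Theorem 1 allows small changes of $V$ that preserve its determinant.

**Remark 1.** Part (b) shows how far rescaling can be improved. Let $d\ge3$ and $P=\mathcal N(0,I_d)$, and let $V'$ have eigenvalues $\lambda_i=1+t\delta_i$ with $\delta\ne0$. Under $\mathcal N(0,V')$, the matrix $G$ represents the operator $A\mapsto2V'AV'$. Its squared change is therefore $4\sum_{i\le j}(\lambda_i\lambda_j-1)^2$. For small $t$, the minimum over all laws is $\frac43\sum_{i<j}(\lambda_i\lambda_j-1)^2$. As $t\to0$, the ratio tends to
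$$3\,\frac{(d+2)\|\delta\|^2+(\sum_i\delta_i)^2}{(d-2)\|\delta\|^2+(\sum_i\delta_i)^2}\le\frac{3(d+2)}{d-2}.$$
In this setting with $d=5$, no construction reduces the change by more than a factor $\sqrt7$ to first order.

We next turn to the bootstrap under alternatives.

**Corollary 2.** *(a) Let $L$ be flexible, and let $\mathbf P^0$ satisfy $\mathcal H_0$ and consist of laws with densities. Every tuple whose second and fourth moments are sufficiently close to those of $\mathbf P^0$ has a null twin.*

*(b) Suppose $L$ is not flexible and $a\ne2$. For almost every $(V_1,\dots,V_a)$, no tuple with these covariance matrices has a null twin.*

*(c) Let $a=2$, $L=I_p$, $d\ge4$ and $V_1,V_2>0$. A null twin can exist only if $V_2-cV_1$ has rank at most one for some $c>0$.*

The linear algebra in Corollary 1(a) is that of the Beez–Killing rigidity theorem for hypersurfaces (Kobayashi and Nomizu, 1969, Chapter VII). Linear relations among three such arrays of minors, as in Corollary 2(c), were studied for curvature tensors by Diaz and Dunn (2010). We include the short arguments that we need.

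**Remark 2.** For homogeneity of two covariance matrices, the power study of Sattler et al. (2022) compares $V=(0.6^{|i-j|})_{i,j\le5}$ with $\Delta V\Delta$, where $\Delta$ is diagonal. None of its alternatives has a null twin.

For $\Delta=\operatorname{diag}(1+\delta,1,1,1,1)$ with $\delta>0$, the lower $4\times4$ block of $\Delta V\Delta-cV$ forces $c=1$. The leading $2\times2$ minor is then $-0.36\delta^2\ne0$. For the trend alternative, the diagonal entries $\Delta_i$ are distinct. The minor in rows $1,2$ and columns $3,4$ is $-0.6^4c(\Delta_1-\Delta_2)(\Delta_3-\Delta_4)\ne0$.

## 4. THE THRESHOLD

Flexible hypotheses that select single covariances cover a vanishing proportion of the parameters. General linear hypotheses reach the bound (2.1) asymptotically.

**Theorem 2.** *For every $\varepsilon>0$ there is $d_0$ such that the following holds for $d\ge d_0$.*

*(a) If $m\le(1/\sqrt3-\varepsilon)p$, then almost every $L\in\mathbb R^{m\times p}$ is flexible.*

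*(b) If $(1/\sqrt3+\varepsilon)p\le m\le p$, then no $L$ is flexible. Moreover, almost every $L$ has the following two properties.*

- *(i) For almost every $V>0$, all laws $P,P'$ with $V(P)=V$ and $G(P')=G(P)$ satisfy $\theta(P')=\pm\theta(P)$.*
- *(ii) In each standard design, including $a=2$, for almost every $(V_1,\dots,V_a)$ no tuple with these covariance matrices has a null twin.*

In particular, the largest rank of a flexible matrix is $(1/\sqrt3+o(1))p$. The transition is abrupt. Below the threshold, all $m$ coordinates of $\theta$ can be moved locally. Above it, none can be moved locally in the generic case, and (i) also excludes every distant value except $-\theta$.

The theorem rests on the following result about polynomials.

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently large $d$, almost every choice of real quadratic forms $q_1,\dots,q_m$ in $d$ variables satisfies:*

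*(a) if $m\le(1/\sqrt3-\varepsilon)p$, the products $q_rq_s$ with $r\le s$ are linearly independent;*

*(b) if $m\ge(1/\sqrt3+\varepsilon)p$, they span all quartic forms.*

For the proof, we divide the variables into blocks and keep a proportion $c$ of the bilinear forms between any two blocks. Four different blocks can be paired in three ways, which gives three subspaces of relative dimension $c^2$. Random choices make these subspaces asymptotically free. Their sum is then direct if $3c^2<1$ and is the whole space if $3c^2>1$. Monomials that use a block more than once are handled by explicit constructions.

## 5. THE ANOVA-TYPE STATISTIC

If $\Gamma\ne0$, the ATS has the null limit $\sum_j\lambda_jB_j/\sum_j\lambda_j$. Here the $\lambda_j$ are the eigenvalues of $\Gamma$, and the $B_j$ are independent $\chi_1^2$ variables. The same formula gives its bootstrap limit under alternatives. For this statistic it therefore suffices to preserve eigenvalues, and no threshold arises.

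**Theorem 4.** *Let $a\ge1$, let $C\ne0$ be any hypothesis matrix, and fix $V_1,\dots,V_a>0$. There is a null set $\mathcal Z$ in the space of $a$-tuples of symmetric tensors of order four with the following property.*

*Suppose the laws $P_i$ have densities and covariance matrices $V_i$, and their tuple of fourth moments lies outside $\mathcal Z$. Then, for all symmetric $V_i'$ sufficiently close to $V_i$, there are laws $P_i'$ with densities and $V(P_i')=V_i'$ such that $\Gamma(\mathbf P')$ and $\Gamma(\mathbf P)$ have the same eigenvalues.*

Local power studies with a fixed ATS reference law thus exist for generic fourth moments, even for homogeneity of covariance matrices. The exceptional set cannot be omitted.

**Example.** Let $a=1$, $C=I_p$ and $d\ge3$. Let $P$ have independent coordinates, each with a density, mean zero, variance one and fourth moment two. Then $\Sigma(P)=I_p$, and the bootstrap ATS converges to $\chi_p^2/p$.

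The moment generating function of a weighted sum of independent $\chi_1^2$ variables determines the weights. Any law $P'$ with $\Sigma(P')\ne0$ and the same ATS limit therefore has $\Sigma(P')=cI_p$ for some $c>0$. This is also the matrix $\Sigma$ of $c^{1/4}\epsilon$ for $\epsilon\sim P$. Corollary 1(a) gives $V(P')=\sqrt c\,I_d$.

Now test $V=V_0$, where $V_0>0$ is not a multiple of $I_d$. Every null law has $\Sigma\ne0$, by (7.1) below. Hence the bootstrap limit under $P$ differs from the ATS limit under *every* null law. Corollaries 1 and 2 of Sattler et al. (2022) thus cannot hold for the ATS under all alternatives, even if the null law may be chosen after the alternative is known. This concerns the behavior under alternatives only and has no bearing on the level of the tests.

## 6. CONCLUSION & OUTLOOK

We have distinguished three objects that one may wish to preserve when covariances are changed. The matrix $\Sigma$ cannot be preserved once $V$ has rank at least three. Near a law with a density, the tested part $L\Sigma L^\top$ can be preserved under all small changes exactly when $L$ is flexible, which allows asymptotically up to $p/\sqrt3$ rows. Its eigenvalues can be preserved locally for any number of rows, given densities with generic fourth moments.

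The constructions are local, and we have not determined the largest attainable effect sizes. Our proof also gives no explicit $d_0$. The exact threshold in each dimension remains open, and the example of Boij and Conca (2018) shows that counting alone does not always give the rank.

## 7. APPENDIX

### 7.1 Proofs for Section 3

**Lemma 1.** *Let the law $P$ have a density. Every symmetric matrix and symmetric tensor of order four that are sufficiently close to its second and fourth moments are the corresponding moments of a law with a density.*

**Proof.** Let $g(x)$ list the monomials of degree at most four, and choose a ball $B$ with $P(B)>0$. The matrix $K=\int_Bgg^\top dP$ is positive definite, since a nonzero polynomial vanishes only on a null set. Define
$$dP'=(1+\mathbf 1_B\,g^\top K^{-1}u)\,dP.$$
Then $\int g\,dP'=\int g\,dP+u$, and the factor in parentheses is positive for small $u$. Take the components of $u$ of degrees zero and one to be zero. The other components may be chosen freely near zero. ∎

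**Proof of Theorem 1.** The matrix $\mathbb E\,q(\epsilon)q(\epsilon)^\top$ is a linear function $M(T)$ of $T=\mathbb E\,\epsilon^{\otimes4}$. The tensors $x^{\otimes4}$ span all symmetric tensors of order four. Hence the range of $M$, within the symmetric matrices, is
$$\mathcal M=\operatorname{span}\{q(x)q(x)^\top:x\in\mathbb R^d\}=\mathcal R^\perp.$$
Since $G(P)=M(T)-\theta\theta^\top$, we obtain (3.1). Inequality (3.2) follows because $\Pi$ is a contraction.

Given $V'$, put $\theta'=L\operatorname{vech}V'$ and $D=\theta'\theta'^\top-\theta\theta^\top$. Using a fixed linear right inverse of $M$ on $\mathcal M$, choose $T'$ with $M(T')-M(T)=D-\Pi D$. Then $T'\to T$ as $V'\to V(P)$. Lemma 1 realizes $(V',T')$, and the resulting law satisfies $G(P')-G(P)=-\Pi D$. ∎

**Proof of Corollary 1.** (a) Write $\Sigma_{ij,kl}=\operatorname{Cov}(\epsilon_i\epsilon_j,\epsilon_k\epsilon_l)$. The fourth moments cancel in
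$$\Sigma_{il,kj}-\Sigma_{ij,kl}=V_{ij}V_{kl}-V_{il}V_{kj}. \tag{7.1}$$
Thus $\Lambda^2V$ is a fixed linear function of $\Sigma$.

Suppose $V,V'\ge0$, $\operatorname{rank}V\ge3$ and $\Lambda^2V=\Lambda^2V'$. The range of $\Lambda^2V$ is the exterior square of the range of $V$, so $V$ and $V'$ have the same range. The equation is preserved under simultaneous congruence, by the Cauchy–Binet formula. On the common range we may therefore take $V=I$ and $V'=\operatorname{diag}(\lambda_i)$ with $\lambda_i>0$. Then $\lambda_i\lambda_j=1$ for $i\ne j$. With at least three indices, every $\lambda_i$ equals one.

(b) Under the given isometry, $\mathcal M$ is the space of fully symmetric tensors, and $D_{ijkl}=V'_{ij}V'_{kl}-V_{ij}V_{kl}$. The projection of $D$ onto $\mathcal M$ has entries $(D_{ijkl}+D_{ilkj}+D_{ikjl})/3$. Put $\widetilde D_{ijkl}=D_{ilkj}$. The two permuted tensors have the same inner product with $D$, so
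$$\|\Pi D\|^2=\tfrac23\big(\|D\|^2-\langle D,\widetilde D\rangle\big)=\tfrac13\|D-\widetilde D\|^2.$$
Each entry of $\Lambda^2V'-\Lambda^2V$ occurs four times in $D-\widetilde D$, up to sign, and the other entries vanish. ∎

**Proof of Corollary 2.** (a) Here $M$ is onto. Put $\theta_0=\theta(P_i^0)$. The matrix $G(P_i)+\theta_0\theta_0^\top$ is close to $\mathbb E_{P_i^0}\,qq^\top$. Lemma 1 therefore gives a law with covariance matrix $V(P_i^0)$ and with $G$ equal to $G(P_i)$. These laws form a null twin.

(b) Choose $0\ne R\in\mathcal R$ and put $\theta_i=Lv_i$. For $a=1$, a null twin requires $\theta_1^\top R\theta_1=\zeta^\top R\zeta$, by (3.1). For $a\ge3$ and distinct $i,j,k$,
$$\big((e_i-e_j)^\top\otimes I_m\big)\,\Gamma\,\big((e_i-e_k)\otimes I_m\big)=\kappa_i^{-1}G(P_i).$$
So $\Gamma$ determines every $G(P_i)$, and a null twin requires $\theta_1^\top R\theta_1=\theta_2^\top R\theta_2$. In both cases the requirement is a nontrivial polynomial equation in the covariance matrices.

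(c) Here $\Gamma$ determines $\Sigma(P_1)/\kappa_1+\Sigma(P_2)/\kappa_2$. If $W$ is the common covariance matrix of a null twin, (7.1) yields
$$\kappa_2\Lambda^2V_1+\kappa_1\Lambda^2V_2=\Lambda^2W.$$
By congruence, take $V_1=I$ and $V_2=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $0<\lambda_1\le\dots\le\lambda_d$. Then $\Lambda^2W$ is diagonal and positive definite, so $W>0$. Every diagonal sign matrix $S$ satisfies $\Lambda^2(SWS)=\Lambda^2W$. The proof of Corollary 1(a) gives $SWS=W$, so $W$ is diagonal.

Its entries satisfy $w_iw_j=\kappa_2+\kappa_1\lambda_i\lambda_j$ for $i\ne j$. For four distinct indices, the identity $(w_iw_j)(w_kw_l)=(w_iw_k)(w_jw_l)$ becomes
$$(\lambda_i-\lambda_l)(\lambda_j-\lambda_k)=0.$$
In particular, $\lambda_1=\lambda_{d-1}$ or $\lambda_2=\lambda_d$. Take $c=\lambda_2$. ∎

### 7.2 Products of quadratic forms

In this subsection we work over $\mathbb C$. For spaces $A,B$ of polynomials, $AB$ denotes the span of all products. A space $U$ of quadratic forms is *independent* if multiplication $\operatorname{Sym}^2U\to U^2$ is injective. It is *spanning* if $U^2$ contains all quartic forms. Independence passes to subspaces, and spanning passes to larger spaces.

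We repeatedly use the following principle. Injectivity or surjectivity of a multiplication map is a Zariski-open condition on the subspaces involved, and a product of Grassmannians is irreducible. Hence **finitely many such conditions can be met simultaneously if each can be met separately** with subspaces of the prescribed dimensions.

Below, $E_1,E_2,\dots$ are $n$-dimensional spaces of linear forms in disjoint sets of variables.

**Lemma 2.** *Let $0<c<1$, $c\ne1/\sqrt3$ and $r=\lfloor cn^2\rfloor$. For all large $n$, there are $r$-dimensional subspaces $U_{\alpha\beta}\subset E_\alpha E_\beta$, $1\le\alpha<\beta\le4$, such that*
$$U_{12}U_{34}+U_{13}U_{24}+U_{14}U_{23} \tag{7.2}$$
*is a direct sum if $c<1/\sqrt3$, and equals $E_1E_2E_3E_4$ if $c>1/\sqrt3$.*

We use two known results.

**(F1)** For each of the six pairs $e\subset\{1,2,3,4\}$, let $H_e$ be a normalized GUE matrix of dimension $n^2$, independent of the others. Let it act on the factors $e$ of $(\mathbb C^n)^{\otimes4}$, and as the identity on the remaining factors. For every noncommutative polynomial $F$,
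$$\|F((H_e)_e)\|\longrightarrow\|F((s_e)_e)\|\quad\text{in probability}.$$
Here the $s_e$ are standard semicircular elements of a von Neumann algebra with a faithful normal tracial state. Each of $(s_{12},s_{34})$, $(s_{13},s_{24})$ and $(s_{14},s_{23})$ is a commuting, classically independent pair, and the three pairs are freely independent. This is the theorem on tensor GUE models of Chen, Garza-Vargas and van Handel (2024, Section 9.4), for a commutation graph consisting of three disjoint edges.

**(F2)** Let $z_1,z_2,z_3$ be free projections of trace $\rho\in(0,1)$. The law of their sum has mass $\max(1-3\rho,0)$ at zero. Its remaining mass lies in $[\gamma,3]$, where $\gamma=(\sqrt{1-\rho}-\sqrt{2\rho})^2$. This is the free binomial law; see Saitoh and Yoshida (2001). Note that $\gamma>0$ unless $\rho=1/3$.

**Proof of Lemma 2.** We first derive two operator inequalities. If $\rho>1/3$, then (F2) gives
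$$z_1+z_2+z_3\ge\gamma. \tag{7.3}$$
If $\rho<1/3$, we claim that
$$(z_iz_j)_{i,j\le3}\ge\gamma\operatorname{diag}(z_1,z_2,z_3). \tag{7.4}$$
Let $w$ be the $3\times3$ matrix with first row $(z_1,z_2,z_3)$ and other rows zero. By polar decomposition, $ww^*$ and $w^*w$ have the same nonzero spectrum, and their support projections have the same trace. By (F2), this spectrum lies in $[\gamma,3]$, and this trace, summed over the diagonal, is $3\rho$. The support of $w^*w$ is dominated by $\operatorname{diag}(z_1,z_2,z_3)$, which also has trace $3\rho$. The two projections are therefore equal, and (7.4) follows.

By (F1), Wigner's theorem and a diagonal choice, there is a deterministic sequence of matrices $H_e$, indexed by $n$, for which all polynomial norms converge and all six spectral distributions tend to the semicircle law. The assignment $s_e\mapsto(H_e)_n$ extends to a unital $*$-homomorphism from the C\*-algebra generated by the $s_e$ into the algebra of bounded matrix sequences modulo null sequences. It commutes with continuous functional calculus and preserves positivity of $3\times3$ matrices. Operator inequalities in this C\*-algebra thus transfer to the matrices with an error $o(1)$ in norm.

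Identify $E_1E_2E_3E_4$ with $(\mathbb C^n)^{\otimes4}$. Let $U_e\subset\mathbb C^n\otimes\mathbb C^n$ be spanned by eigenvectors for the $r$ largest eigenvalues of the $n^2\times n^2$ matrix $H_e$. Choose $c'$ strictly between $c$ and $1/\sqrt3$, and $c''$ strictly between $c$ and $c'$. Write $t_u$ for the point with semicircle mass $u$ to its right. With $\chi=\mathbf 1_{[t_{c'},\infty)}$, put $z_1=\chi(s_{12})\chi(s_{34})$, and define $z_2,z_3$ from the other two pairs. These are free projections of trace $c'^2$.

For a continuous $f:\mathbb R\to[0,1]$, define $b_1=f(s_{12})f(s_{34})$ and $B_1=f(H_{12})f(H_{34})$, and similarly $b_2,b_3,B_2,B_3$.

*Case $c<1/\sqrt3$.* Here $t_{c'}<t_{c''}<t_c$. Take $f=0$ to the left of $t_{c'}$ and $f=1$ to the right of $t_{c''}$. Then $z_ib_i=b_i$. Multiplying (7.4) on both sides by $\operatorname{diag}(b_i)$ and transferring gives
$$(B_iB_j)_{i,j}\ge\gamma\operatorname{diag}(B_i^2)-o(1)I.$$
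For large $n$, $f(H_e)$ is the identity on $U_e$. So a vector $\xi_i$ in the $i$th summand of (7.2) satisfies $B_i\xi_i=\xi_i$, and
$$\|\xi_1+\xi_2+\xi_3\|^2\ge(\gamma-o(1))\sum_i\|\xi_i\|^2.$$
The sum is therefore direct.

*Case $c>1/\sqrt3$.* Here $t_c<t_{c''}<t_{c'}$. Take $f=0$ to the left of $t_{c''}$ and $f=1$ to the right of $t_{c'}$. Then $b_i\ge z_i$, so (7.3) shows that $B_1+B_2+B_3$ is invertible for large $n$. For large $n$, the range of $B_i$ also lies in the $i$th summand of (7.2). Hence the sum is the whole space. ∎

The next two lemmas treat monomials in which a block is repeated.

**Lemma 3.** *Let $X_s$ and $Y_t$ be finitely many spaces of linear forms, all in disjoint sets of variables, with $\dim X_s=2$ and $\dim Y_t=3$. There are four-dimensional subspaces $W_{st}\subset X_sY_t$ whose direct sum is independent.*

**Proof.** Grade polynomials by their degree in each $X_s$ and each $Y_t$. Multiplication splits into maps with the following domains, where $s\ne s'$ and $t\ne t'$:

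1. $\operatorname{Sym}^2W_{st}$;
2. $W_{st}\otimes W_{st'}$ or $W_{st}\otimes W_{s't}$;
3. $(W_{st}\otimes W_{s't'})\oplus(W_{st'}\otimes W_{s't})$.

It suffices to give an injective example of each type. For $x=(x_0,x_1)$ and $y=(y_0,y_1,y_2)$, let
$$J(x,y)=\operatorname{span}\{x_0y_0,\ x_0y_1+x_1y_0,\ x_0y_2+x_1y_1,\ x_1y_2\}.$$
These four forms are the coefficients of the product of a binary linear form with coefficients $x$ and a binary quadratic form with coefficients $y$.

*Type 1.* Every complex binary cubic factors in this way. The four forms are thus algebraically independent.

*Type 2.* Use $J$ for both spaces. A kernel element is a bilinear form $\beta$ on binary cubics. It vanishes on all pairs with a common linear factor in the first case, and on all pairs with a common quadratic factor in the second. So in either case it vanishes on pairs with a common quadratic factor.

Let $F=\ell_1\ell_2\ell_3$ have pairwise nonproportional factors. The three products $\ell_i\ell_j$ with $i<j$ span the binary quadratics, so their multiples span the cubics. Hence $\beta(F,\cdot)=0$. Such $F$ are dense, so $\beta=0$.

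*Type 3.* Call the four sets of variables $x,x',y,y'$. Multiplication is injective on each summand, since its two factors use disjoint variables. We show that the images
$$J(x,y)\,J((x_1',x_0'),y')\qquad\text{and}\qquad J(x,y')\,J(x',(y_0,y_1,-y_2))$$
intersect only in zero.

Write a common element as $\sum x_ix_j'y_k\,h_{ijk}$, where the $h_{ijk}$ are linear forms in $y'$. Its slices in $(x,y)$ and $(x',y)$ belong to the respective spaces $J$. This gives
$$h_{1j0}=h_{0j1},\qquad h_{1j1}=h_{0j2},\qquad h_{i10}=h_{i01},\qquad h_{i11}=-h_{i02}. \tag{7.5}$$

The other two slices give the implication
$$h_{01k}=h_{10k}=0\quad\Longrightarrow\quad h_{00k}=h_{11k}=0. \tag{7.6}$$
Indeed, under the premise, $x_0h_{00k}\in J(x,y')$ makes $h_{00k}$ a multiple of $y_0'$. Likewise, $x_0'h_{00k}\in J((x_1',x_0'),y')$ makes it a multiple of $y_2'$. So $h_{00k}=0$. For $h_{11k}$, the roles of $y_0'$ and $y_2'$ are exchanged.

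By (7.5), $h_{110}=h_{011}=-h_{002}$ and $h_{110}=h_{101}=h_{002}$, so these four forms vanish. Then (7.6) with $k=1$ gives $h_{001}=h_{111}=0$. By (7.5) again, $h_{100}=h_{010}=h_{012}=h_{102}=0$. Finally, (7.6) with $k=0$ and $k=2$ shows that the remaining forms vanish. ∎

**Lemma 4.** *Let $n$ be even. Each of the following identities holds for some subspaces $U_{\alpha\beta}\subset E_\alpha E_\beta$ of dimension at most $n(n/2+1)$:*

*(a) $E_1^2U_{12}=E_1^3E_2$;*

*(b) $E_1^2U_{23}+U_{12}U_{13}=E_1^2E_2E_3$.*

**Proof.** Let $x_i,y_i,z_i$, $1\le i\le n$, be bases of $E_1,E_2,E_3$.

(a) Take $U_{12}=\operatorname{span}\{x_iy_j+x_jy_i\}$. Modulo $E_1U_{12}$, the array $h_{kij}=x_kx_iy_j$ is symmetric in its first two indices and antisymmetric in its last two. Thus
$$h_{kij}\equiv-h_{kji}\equiv-h_{jki}\equiv h_{jik}\equiv h_{ijk}\equiv-h_{ikj}\equiv-h_{kij}.$$
Hence $E_1U_{12}=E_1^2E_2$. Multiply by $E_1$.

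(b) We first find $A,B,A',B'\subset E_1$ of dimension at most $n/2+1$ with
$$AB+A'B'=E_1^2. \tag{7.7}$$
Put $x_j=0$ for integers $j\notin\{1,\dots,n\}$. Let $A$ and $B$ be spanned by the forms $x_j+x_{n+1-j}$ and $x_j-x_{n+1-j}$, respectively. Define $A'$ and $B'$ in the same way with $n-j$ in place of $n+1-j$.

For either reflection $\sigma$,
$$(x_i+x_{\sigma i})(x_j-x_{\sigma j})+(x_j+x_{\sigma j})(x_i-x_{\sigma i})=2(x_ix_j-x_{\sigma i}x_{\sigma j}).$$
Applying the two reflections in turn gives $x_ix_j\equiv x_{i-1}x_{j-1}$ modulo $AB+A'B'$, for all integers $i,j$. Iteration proves (7.7).

Let $k\mapsto\bar k$ be an involution of $\{1,\dots,n\}$ without fixed points. By the principle above, there are subspaces $A_k,B_l\subset E_1$ of dimension $n/2+1$ with $A_kB_l+A_{\bar k}B_{\bar l}=E_1^2$ for all $k,l$. Set
$$U_{12}=\bigoplus_kA_ky_k,\qquad U_{13}=\bigoplus_lB_lz_l,\qquad U_{23}=\operatorname{span}\{y_kz_l-y_{\bar k}z_{\bar l}\}.$$
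The last space has dimension $n^2/2$. Given $g\in E_1^2$, write $g=g_1+g_2$ with $g_1\in A_kB_l$ and $g_2\in A_{\bar k}B_{\bar l}$. Then
$$g\,y_kz_l=g_1y_kz_l+g_2y_{\bar k}z_{\bar l}+g_2(y_kz_l-y_{\bar k}z_{\bar l})$$
belongs to $U_{12}U_{13}+E_1^2U_{23}$. ∎

**Proof of Theorem 3.** Each assertion says that some maximal minor of the multiplication matrix is nonzero. These minors are real polynomials in the coefficients of the forms. One complex example therefore proves the assertion for almost every real choice. We may assume $\varepsilon<1/3$.

(a) Put $c=1/\sqrt3-\varepsilon/2$ and $r=\lfloor cn^2\rfloor$. Fix a multiple $n$ of six such that Lemma 2 applies and $r/n^2>1/\sqrt3-\varepsilon$. Form $K=\lfloor d/n\rfloor$ blocks of $n$ variables, and consider
$$U=\bigoplus_{\alpha<\beta}U_{\alpha\beta},\qquad U_{\alpha\beta}\subset E_\alpha E_\beta,\quad\dim U_{\alpha\beta}=r.$$
Grade multiplication by the degree in each block. Up to relabeling, its components have the domains
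$$\operatorname{Sym}^2U_{12},\qquad U_{12}\otimes U_{13},\qquad (U_{12}\otimes U_{34})\oplus(U_{13}\otimes U_{24})\oplus(U_{14}\otimes U_{23}).$$

Lemma 2 gives an injective example of the last type. For the first two, split $E_1$ into pieces of dimension two, and $E_2,E_3$ into pieces of dimension three. Lemma 3 gives subspaces of $E_1E_2$ and $E_1E_3$, each of dimension $2n^2/3\ge r$, whose sum is independent. Pass to subspaces of dimension $r$.

All components can thus be made injective simultaneously. As $d\to\infty$ with $n$ fixed, $\dim U=\binom K2r=(r/n^2+o(1))p$, which exceeds $(1/\sqrt3-\varepsilon)p$. Take a basis of an $m$-dimensional subspace of $U$.

(b) Put $c=1/\sqrt3+\varepsilon/2$ and $r=\lfloor cn^2\rfloor$. Fix an even $n$ such that Lemma 2 applies and $r\ge n(n/2+1)$. This is possible because $c>1/2$. With $K=\lceil d/n\rceil$ blocks, consider
$$U=\bigoplus_\alpha E_\alpha^2\ \oplus\ \bigoplus_{\alpha<\beta}U_{\alpha\beta},\qquad\dim U_{\alpha\beta}=r.$$
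The components $E_\alpha^4$ and $E_\alpha^2E_\beta^2$ always lie in $U^2$. Lemma 4, after enlarging its subspaces to dimension $r$, covers the components of types $E_1^3E_2$ and $E_1^2E_2E_3$. Lemma 2 covers those with four different blocks. All conditions can be met simultaneously, so some such $U$ is spanning in $Kn$ variables.

Setting the $Kn-d$ surplus variables to zero gives a spanning space in $d$ variables. Its dimension is at most $K\binom{n+1}2+\binom K2r\le(c+o(1))p$, which is less than $m$ for large $d$. Extend a basis to a list of $m$ forms. ∎

### 7.3 Proofs of Theorems 2 and 4

We use standard facts about semialgebraic sets (van den Dries, 1998). Their projections are semialgebraic, and such a set is either null or has an interior point. Polynomial maps do not increase their dimension. A semialgebraic relation admits a selection, which is continuously differentiable on some nonempty open subset of any open domain.

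**Proof of Theorem 2.** Part (a) is Theorem 3(a), and the first statement of (b) follows from (2.1).

Call a linearly independent pair $(\theta,\eta)\in\mathbb R^m\times\mathbb R^m$ *good* if the forms $w^\top q$ with $w\perp\theta,\eta$ make up a spanning space. For a fixed independent pair, let the rows of $B$ be a basis of $\{\theta,\eta\}^\perp$. The linear map $L\mapsto BL$ is onto $\mathbb R^{(m-2)\times p}$. By Theorem 3(b), applied to $m-2$ forms with $\varepsilon/2$, the pair is good for almost every $L$. By Fubini's theorem, for almost every $L$ almost every pair is good. Fix such an $L$ of rank $m$.

Put $\Phi(\theta)=\Pi(\theta\theta^\top)$, with derivative $\Phi'_\theta u=\Pi(\theta u^\top+u\theta^\top)$. We claim that every good pair satisfies
$$\Phi'_\theta u=\Phi'_\eta w\quad\Longleftrightarrow\quad(u,w)=s(\eta,\theta)\text{ for some }s\in\mathbb R. \tag{7.8}$$

The implication from right to left is clear. Conversely, the left side says that $A=\theta u^\top+u\theta^\top-\eta w^\top-w\eta^\top$ lies in $\mathcal M$. Hence $A_{jk}=\ell(q_jq_k)$ for a linear functional $\ell$ on quartics, namely a combination of point evaluations. The bilinear form $A$ vanishes on $\{\theta,\eta\}^\perp$. Since the pair is good, $\ell=0$, and so $A=0$. This means
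$$(\theta^\top z)(u^\top z)=(\eta^\top z)(w^\top z)\quad\text{for all }z.$$
Unique factorization proves (7.8). In particular, $\Phi'_\theta$ is injective, and $\Phi(\theta)=\frac12\Phi'_\theta\theta\ne0$.

(i) Consider the semialgebraic set of all $\theta$ for which some $\theta'\ne\pm\theta$ satisfies $\Phi(\theta')=\Phi(\theta)$. Suppose it is not null. Then on some nonempty open set there is a continuously differentiable $g$ with $\Phi\circ g=\Phi$ and $g(\theta)\ne\pm\theta$. We compare tangent spaces, as in Connelly's (2005) argument for generic global rigidity.

Choose a good pair $(\theta,\eta)$ with $\theta$ in this open set. By the chain rule, the range of $\Phi'_{g(\theta)}$ contains that of $\Phi'_\theta$. The latter has dimension $m$, so the ranges are equal. For some $u$, therefore,
$$\Phi'_\theta u=\Phi'_{g(\theta)}\eta=\Phi'_\eta g(\theta).$$
By (7.8), $g(\theta)=s\theta$. Now $s^2\Phi(\theta)=\Phi(\theta)\ne0$ gives $s=\pm1$, a contradiction.

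The exceptional $\theta$ thus form a null set. So do the exceptional $V$, because $V\mapsto L\operatorname{vech}V$ is linear and onto. By (3.1), $G(P')=G(P)$ implies $\Phi(\theta(P'))=\Phi(\theta(P))$. This proves (i).

(ii) Corollary 2(b) covers $a\ne2$. For $a=2$, the matrix $\Gamma$ determines $G(P_1)/\kappa_1+G(P_2)/\kappa_2$. By (3.1), a null twin requires
$$\Psi(\theta_1,\theta_2):=\kappa_2\Phi(\theta_1)+\kappa_1\Phi(\theta_2)\in\Phi(\mathbb R^m).$$
If the semialgebraic set of such pairs were not null, it would contain a neighborhood of a good pair. At that pair, the derivative of $\Psi$ has rank $2m-1$, by (7.8). The image of the neighborhood would have dimension at least $2m-1>m$, whereas $\Phi(\mathbb R^m)$ has dimension at most $m$. So the set is null, as is its preimage in the space of $(V_1,V_2)$. ∎

**Proof of Theorem 4.** Split $C=(C_1,\dots,C_a)$ into blocks of $p$ columns, and put $r=\operatorname{rank}C$. Regard $\Gamma$ as a polynomial function of $v$ and of the tuple $T=(T_1,\dots,T_a)$ of fourth moments, defined for all symmetric tensors. Its range always lies in the column space of $C$. Its eigenvalues are thus determined by their elementary symmetric functions $e_1,\dots,e_r$, which are polynomials in $(v,T)$.

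The vectors $C_i\operatorname{vech}(xx^\top)$ span this column space. Choose linearly independent vectors
$$z_k=\kappa_{i(k)}^{-1/2}C_{i(k)}\operatorname{vech}(x_kx_k^\top),\qquad k=1,\dots,r.$$
Adding $t_kx_k^{\otimes4}$ to $T_{i(k)}$ for each $k$ changes $\Gamma$ into $\Gamma+\sum_kt_kz_kz_k^\top$.

As a polynomial in $t$, the function $e_j$ of this matrix has degree at most $j$ and is affine in each $t_k$. Its coefficient of $t_1\cdots t_j$ is the Gram determinant of $z_1,\dots,z_j$, which is positive. Its lexicographically leading monomial is therefore $t_1\cdots t_j$. Distinct monomials in $e_1,\dots,e_r$ then have distinct leading monomials, so these $r$ polynomials are algebraically independent. By the Jacobian criterion, their derivative with respect to $t$ has rank $r$ somewhere.

Consequently, at the fixed $v$, some $r\times r$ minor of the derivative of $(e_1,\dots,e_r)$ with respect to $T$ is a nonzero polynomial in $T$. Let $\mathcal Z$ be its zero set. For $T\notin\mathcal Z$, the implicit function theorem gives, for all $v'$ near $v$, a tuple $T'$ with the same $e_1,\dots,e_r$ and with $T'\to T$ as $v'\to v$. Lemma 1 realizes these moments in each group. ∎
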